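# Optimal Convergence Rates for Momentum SGD with Automatic Learning Rate Drop and Raise

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic learning rate drops are meant to replace schedules fixed before training. For an idealized version of their AutoDrop method, Teng, Wang and Choromanska proved the rate $O(\log T/\sqrt T)$ on unconstrained convex problems, with no knowledge of the number of iterations $T$. We determine the best possible rate in this setting, for SGD and for heavy-ball and Nesterov momentum. A rule that lowers or raises the learning rate according to the distance travelled in each epoch converges at rate $O(\sqrt{\log\log T/T})$, and no rule based on past gradients does better. Rules that only drop the learning rate can attain $h(T)/\sqrt T$ exactly when $\sum_T 1/(Th(T)^4)<\infty$. Schedules fixed in advance can do so exactly when $\sum_T 1/(Th(T)^2)<\infty$. Thus automatic drops improve on every schedule in the worst case, and raises improve on automatic drops.

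## 1 Introduction

A long training run is often stopped at a time that was unknown when it began. It is then natural to let the run itself decide when the learning rate should change. AutoDrop (Teng et al., 2021; Wang et al., 2024) does this by monitoring the angle between successive displacements of the parameters.

Its convergence theory uses the following setting. A *problem* consists of a convex $G$-Lipschitz function $f$ on $\mathbb R^d$, a point $x_0$ within distance $R$ of a minimizer $x^*$, and stochastic gradients $g_t=\mathcal G(x_t;\xi_t)$. The $\xi_t$ are i.i.d., $\mathbb E\,\mathcal G(x;\xi)\in\partial f(x)$, and $\mathcal G(x;\xi)$ has variance at most $\delta^2$. The optimizer is the Unified Momentum (UM) method of Yang et al. (2016):

$$
y_{t+1}=x_t-\alpha_tg_t,\qquad y^s_{t+1}=x_t-s\alpha_tg_t,\qquad x_{t+1}=y_{t+1}+\beta(y^s_{t+1}-y^s_t).\tag{1}
$$

Here $y_0^s=x_0$, $\beta\in[0,1)$ and $s\ge0$. This includes SGD ($\beta=0$), heavy-ball ($s=0$) and Nesterov momentum ($s=1$). We write

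$$
e(x)=f(x)-f(x^*),\qquad \mathcal E_T=\min_{0\le t<T}\mathbb E\,e(x_t).
$$

The main theorem of Teng et al. (2021, Theorem 3) gives $\mathcal E_T=O(\log T/\sqrt T)$. It replaces the observed angle by a deterministic model, so its proof concerns a fixed schedule, with $\alpha_t\asymp(t+1)^{-1/2}$. This paper asks how much is gained when the learning rate responds to the actual trajectory.

**Definition 1.** A *rule* chooses $\alpha_t\ge0$ as a measurable function of $x_0,g_0,\dots,g_{t-1}$ and an independent random seed. It is *drop-only* if always $\alpha_{t+1}\le\alpha_t$, and it is a *schedule* if $(\alpha_t)$ is a deterministic sequence. A *rate factor* is a nondecreasing $h:\mathbb N\to[1,\infty)$ with $h(T^2)=O(h(T))$. A rule *attains* $h$ if $\mathcal E_T=O(h(T)/\sqrt T)$ uniformly over all problems with the given $d,G,\delta,R$.

We characterize the attainable factors for all $\beta$ and $s$, in every dimension $d\ge4$. The upper bounds hold in all dimensions.

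| Learning rate | $h$ is attainable if and only if | Resulting rate |
|---|---|---|
| schedule | $\sum_T 1/(Th(T)^2)<\infty$ | $(\log T)^{1/2+o(1)}/\sqrt T$ |
| drop-only rule | $\sum_T 1/(Th(T)^4)<\infty$ | $(\log T)^{1/4+o(1)}/\sqrt T$ |
| any rule | $h(T)=\Omega(\sqrt{\log\log T})$ | $\sqrt{\log\log T/T}$ |

The last two rows are the main contribution. One algorithm, with two parameter settings, attains both.

Section 2 reviews earlier work. Section 3 explains the three rates on an example. Section 4 gives the algorithm, Section 5 states the guarantees, and Section 6 concludes. The Supplement contains the proofs.

## 2 Related Work

The closest results fall into four groups.

*Schedules with an unknown horizon.* On bounded domains, Kornowski and Shamir (2026) show that the best last-iterate rate of a schedule is $\Theta(\sqrt{\log T/T})$, improving the bound of Shamir and Zhang (2013). Li, Chen and Wang (2026) characterize the time-uniform, high-probability rates of schedules on smooth convex problems by reciprocal-square summability. The first row of our table is the analogue of their condition for $\mathcal E_T$, and serves as our baseline. Ou and Wang (2026) prove a $\log T/\sqrt T$ lower bound for the uniform average under the inverse-square-root schedule. Peng et al. (2026) prove lower bounds for adaptive steps. These concern guarantees holding with high probability at all times simultaneously, which is a different requirement.

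*Diagnostic-based methods.* Lowering the learning rate when progress stops goes back to Kesten (1958) and Pflug (1983). Later tests use inner products of gradients (Chee and Toulis, 2018) or the distance travelled since the last drop (Pesme et al., 2020). AutoSGD (Surjanovic et al., 2025) also raises the learning rate. Our test is of the distance type. Distance travelled also drives the parameter-free methods of Carmon and Hinder (2022) and Ivgi et al. (2023). The double logarithm of Carmon and Hinder has a different origin from ours: it pays for a search over restarted runs with a known budget.

*Methods that change the update.* The rate $O(1/\sqrt T)$ is classical if $T$ is known, or if one may project onto a ball known to contain $x^*$. It also holds for methods that shrink toward $x_0$, such as dual averaging (Nesterov, 2009) and the momentum method of Li, Liu and Orabona (2022). Like Teng et al., we keep the update (1) and control only its learning rate. Our optimality claims refer to this class.

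*Proof techniques.* We use the auxiliary momentum sequence of Ghadimi et al. (2015) and Yang et al. (2016), and the comparison with earlier iterates of Shamir and Zhang (2013). Our iterated-logarithm lower bound is a reduction to the sequential testing barrier of Farrell (1964), using disjoint stopping windows as in Chen and Li (2015). Lemma 6 is a discrete form of the escape estimate for Brownian motion (Dvoretzky and Erdős, 1951). Corollary 2 builds the random output of Ghadimi and Lan (2013) into the clock of the method.

## 3 Motivating Example

**Definition 2 (Noisy cone).** For $\theta\in[0,1/4]$, let $f(x)=\theta\|x\|$ on $\mathbb R^3$, and fix $x_0$ with $\|x_0\|=1$. The stochastic gradient at $x$ is a unit vector $\nu$ with density $1+3\theta\langle\nu,x/\|x\|\rangle$ relative to the uniform distribution on the sphere. At $x=0$ it is uniform.

The mean gradient is $\theta x/\|x\|$, so this is a problem in the sense above. It has two relevant properties.

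- **(P1) Transience.** When $\theta=0$, SGD is unlikely ever to come near the origin, whatever rule is used.
- **(P2) Slow detection.** Telling slope $\theta$ from slope $0$ takes about $\theta^{-2}$ steps.

Arriving near the origin is therefore a sequential test of whether $\theta>0$. This gives the following limit.

**Theorem 1.** *Let $h\ge1$ be nondecreasing. Suppose that a rule satisfies $\mathcal E_T\le h(T)/\sqrt T$ on the noisy cone for all $T\ge1$ and $\theta\in(0,1/4]$. Then $h(T)\ge c\sqrt{\log\log T}$ for all large $T$, where $c>0$ depends only on $\beta$ and $s$.*

All gradients here have norm one. The theorem thus also covers rules that use the norm of the current gradient, such as clipping, normalization and AdaGrad-Norm.

An informal calculation, not used in the proofs, explains the three rates. To attain $h/\sqrt T$ at slope $\theta$, the run must travel a unit distance in $h^2/\theta^2$ steps. It needs a learning rate near $\theta/h^2$. To keep noise from carrying the iterates away, $\sum\alpha_t^2$ should stay bounded after all dyadic values of $\theta$ have been provided for.

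A schedule must hold this learning rate for all $h^2/\theta^2$ steps, at a cost of $h^{-2}$. A drop-only rule can abandon it after $\theta^{-2}$ steps if no slope appears, at a cost of $h^{-4}$. A rule that may raise the learning rate can wait at a very small value and pay only for false alarms. These have probability about $e^{-ch^2}$ at each scale.

## 4 Algorithm

Define

$$
\eta_t=\frac{\alpha_t}{1-\beta},\qquad p_t=\frac{\beta}{1-\beta}(x_t-y_t^s),\qquad z_t=x_t+p_t,\qquad b=\beta\bigl(1-(1-\beta)s\bigr).
$$

Substitution in (1) gives $p_0=0$ and

$$
z_{t+1}=z_t-\eta_tg_t,\qquad p_{t+1}=\beta p_t-b\,\eta_tg_t.\tag{2}
$$

Thus $z_t$ is the point where the parameters would come to rest if the learning rate were set to zero.

Epoch $j$ is the set of times $I_j=[t_j,t_{j+1})$, where $t_0=0$ and $t_{j+1}=t_j+2n_j$. Its midpoint is $m_j=t_j+n_j$.

> **Algorithm 1.**
> **Inputs:** half-lengths $n_j$, thresholds $\lambda_j>0$, and floors $\rho_j>0$.
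> Set $r_0=\rho_0$. For $j=0,1,\dots$:
> 1. Run (1) on $I_j$ with $\alpha_t=(1-\beta)\,r_j/(\lambda_jn_j)$.
> 2. Call the epoch *saturated* if $\|z_t-z_{m_j}\|\le10r_j$ for all $m_j\le t\le t_{j+1}$.
> 3. If it is saturated, set $r_{j+1}=\max\{r_j/2,\rho_{j+1}\}$. Otherwise set $r_{j+1}=2r_j$.

The algorithm uses one gradient per step and no function values. It never projects, restarts or resets the momentum. Put

$$
L^2=G^2+\delta^2,\qquad \Lambda^2=\frac{2(1+128|b|)}{1-\beta}L^2,\qquad n_0=\Bigl\lceil\frac3{1-\beta}\Bigr\rceil .
$$

We take $n_j=n_0\lceil\phi_j\rceil$ and $\lambda_j=\Lambda/\sqrt{n_0\phi_j}$, with any $\rho>0$ and one of the following settings.

- **Drop setting:** $\phi_j=4^j$ and $\rho_j=\rho/h(4^j)^2$, for a rate factor $h$.
- **Raise setting:** $\phi_0=1$, $\phi_{j+1}=\phi_j\bigl(1+1/\log(j+3)\bigr)$ and $\rho_j=\rho/(j+1)$.

In the drop setting $\lambda_jn_j$ doubles with each epoch. The learning rate is therefore divided by a factor between 2 and 4 after a saturated epoch, and is unchanged otherwise. Neither setting uses $R$ or $T$.

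## 5 Theory

### 5.1 Unified analysis of SGD and momentum SGD with automatic learning rate changes

We first allow general inputs. Keep $n_0$ as above and assume

$$
n_j\le n_{j+1}\le8n_j,\quad \tfrac12\lambda_j\le\lambda_{j+1}\le\lambda_j,\quad \rho_{j+1}\le\rho_j,\quad B^2:=R^2+\sum_j\rho_j^2<\infty.\tag{3}
$$

Let $\chi_j=\Lambda^2/(n_j\lambda_j^2)$, and let $\Delta_j$ be the average of $\mathbb E\,e(x_t)$ over $t\in I_j$.

**Theorem 2.** *Assume (3), and that $\chi_j\le1$ for all but finitely many $j$. Then Algorithm 1 satisfies, for all $0\le i\le J$,*

$$
\text{(a)}\ \ \Delta_J\le C\lambda_JB\sqrt{B/\rho_J},\qquad\qquad
\text{(b)}\ \ \Delta_J\le C\lambda_iB\Bigl(1+(7/8)^{J-i}\,B/\rho_i\Bigr).
$$

*The constant $C$ depends only on the sequence $(\chi_j)$. It is absolute if every $\chi_j\le1$.*

Part (a) bounds the price of a low floor. Part (b) shows that this price disappears within $O(\log(B/\rho_i))$ epochs.

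### 5.2 Convergence rates and their optimality

Let $\overline{\mathcal E}_T$ be the average of $\mathbb E\,e(x_t)$ over $\lfloor T/2\rfloor\le t<T$. Clearly $\mathcal E_T\le\overline{\mathcal E}_T$.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every problem and every $T\ge\max\{n_0,16\}$.*

*(i) If $\sum_n1/(nh(n)^4)<\infty$, the drop setting gives*

$$
\overline{\mathcal E}_T\le C\Lambda\,\frac{B^{3/2}}{\sqrt\rho}\,\frac{h(T)}{\sqrt T},\qquad B^2=R^2+\rho^2\sum_{j\ge0}h(4^j)^{-4}.
$$

*(ii) The raise setting gives*

$$
\overline{\mathcal E}_T\le C\Lambda\Bigl(\rho+\frac{R^2}{\rho}\Bigr)\sqrt{\frac{\log\log T}{T}}.
$$

**Theorem 4.** *Fix $d\ge4$, $G,\delta,R>0$, $\beta\in[0,1)$, $s\ge0$ and a rate factor $h$.*

*(i) Some schedule attains $h$ if and only if $\sum_T1/(Th(T)^2)<\infty$.*

*(ii) Some drop-only rule attains $h$ if and only if $\sum_T1/(Th(T)^4)<\infty$.*

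*(iii) Some rule attains $h$ if and only if $h(T)=\Omega(\sqrt{\log\log T})$.*

*Moreover, every schedule with $\alpha_t\asymp(t+1)^{-1/2}$ has worst-case error $\mathcal E_T=\Omega(\log T/\sqrt T)$.*

The last statement shows that the bound of Teng et al. is tight for the schedule they analyze. By (i), no schedule attains even $\sqrt{\log T/T}$.

Theorem 3 uses upper bounds on $G$ and $\delta$. An arbitrarily slowly growing factor removes this requirement.

**Corollary 1.** *Let $\omega_j\to\infty$ be integers with $\omega_0=1$ and $\omega_j\le\omega_{j+1}\le2\omega_j$. In either setting, take instead $n_j=n_0\omega_j\lceil\phi_j\rceil$ and $\lambda_j=(n_0\phi_j)^{-1/2}$. The resulting rule uses none of $G,\delta,R,T$. It satisfies Theorem 3 with an extra factor $\sqrt{\omega_T}$ and with $C$ depending on $\Lambda$ and $(\omega_j)$. The drop setting remains drop-only.*

One random number transfers the bounds to the last iterate.

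**Corollary 2.** *Draw $U$ uniformly from $[1/2,1)$ before the run, and skip updates so that $\lfloor Ut\rfloor$ of them have been made by time $t$. The current iterate $\tilde x_T$ satisfies $\mathbb E\,e(\tilde x_T)\le2\overline{\mathcal E}_T$ for every $T\ge1$. Hence, for $d\ge3$, the optimal expected last-iterate rate of SGD over all rules is $\Theta(\sqrt{\log\log T/T})$.*

## 6 Conclusions

Under the assumptions of the AutoDrop theorem, the factor $\log T$ can be lowered to $(\log T)^{1/4+o(1)}$ by automatic drops, and to $\sqrt{\log\log T}$ if raises are allowed. Both are optimal for their classes of rules. These are worst-case statements about convex problems, and we have not optimized the constants or their dependence on $\beta$. We leave open the behavior of the original angle test, and the best rate for rules that see the direction of $g_t$ before choosing $\alpha_t$.

---

# Supplementary Material

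Let $\mathcal F_t$ be generated by the seed and $g_0,\dots,g_{t-1}$. By (2),

$$
p_t=-b\sum_{k<t}\beta^{t-1-k}\eta_kg_k,\qquad x_t=x_0-\sum_{k<t}w_{t-1-k}\,\eta_kg_k,\tag{4}
$$

where $w_i=1-b\beta^i$. Since $b\le\beta$, we have $1-\beta\le w_i\le1+|b|$.

We also use Newton's shell formula. If $\nu$ is uniform on the unit sphere of $\mathbb R^3$ and $a\ge0$, then

$$
\mathbb E\,\|y-a\nu\|^{-1}=1/\max\{\|y\|,a\}.\tag{5}
$$

## A Proof for Theorem 1

Let $\mathbb P^\theta$ be the law of the seed and the gradients at slope $\theta$. The iterates are the same functions of these data for every $\theta$. Constants in this section depend only on $\beta$ and $s$.

Under $\mathbb P^0$, each factor of the likelihood ratio has conditional second moment at most $1+3\theta^2$. By Cauchy–Schwarz, for $k\le t$ and $A\in\mathcal F_t$,

$$
\mathbb P^\theta(A\mid\mathcal F_k)^2\le e^{3\theta^2(t-k)}\,\mathbb P^0(A\mid\mathcal F_k),\qquad \mathbb P^\theta(A)^2\le e^{3\theta^2t}\,\mathbb P^0(A).\tag{6}
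$$

**Step 1: transience.** By (2) and (5), $1/\|z_t\|$ is a nonnegative $\mathbb P^0$-supermartingale starting at 1. Hence the time $\tau=\inf\{t:\|z_t\|\le1/400\}$ satisfies $\mathbb P^0(\tau<\infty)\le1/400$.

**Step 2: from $x_t$ to $z_t$.** Fix $k<t$. Apply (5) successively to the summands of $x_t$ in (4), from index $t-1$ down to $k$. On $\{\eta_k>0\}$ this gives

$$
\mathbb E^0\bigl[\|x_t\|^{-1}\mid\mathcal F_k\bigr]\le\frac1{(1-\beta)\eta_k}.
$$

Put $a=\frac14(1-\beta)\eta_ke^{-3\theta^2(t-k)}$. On the same event, Markov's inequality and (6) give $\mathbb P^\theta(\|x_t\|\le a\mid\mathcal F_k)\le\frac12$. Therefore

$$
\mathbb E^\theta\eta_k\le\frac8{1-\beta}\,e^{3\theta^2(t-k)}\,\mathbb E^\theta\|x_t\|.
$$

Choose $\theta_0\in(0,1/4]$ with $\beta e^{3\theta_0^2}<1$. Insert the last bound in the formula for $p_t$ and sum the geometric series. Since $\|g_k\|=1$, we obtain

$$
\mathbb E^\theta\|z_t\|\le C\,\mathbb E^\theta\|x_t\|\qquad(\theta\le\theta_0).\tag{7}
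$$

**Step 3: disjoint windows.** Fix $N$ and let $Q=\lceil C'h(N)^2\rceil$. Take $C'$ so large that $Q^{-1/2}\le\theta_0$ and $Ch(N)/\sqrt Q\le1/800$.

For $k\ge1$ with $Q^{k+1}\le N$, let $\theta=Q^{-k/2}$. By hypothesis, some $t<Q^{k+1}$ has $\mathbb E^\theta\|x_t\|\le h(N)/\sqrt Q$. By (7) and Markov's inequality, $\mathbb P^\theta(\tau\le Q^{k+1})\ge\frac12$. Step 1 and (6) give

$$
\mathbb P^\theta(\tau\le Q^k)\le\sqrt{e^3/400}<\tfrac14.
$$

So the event $\{Q^k<\tau\le Q^{k+1}\}$ has $\mathbb P^\theta$-probability at least $\frac14$. By (6), its $\mathbb P^0$-probability is at least $e^{-3Q}/16$.

These events are disjoint for different $k$. Hence $\log N/\log Q-2\le16e^{3Q}$, which forces $Q\ge c\log\log N$ for large $N$. ∎

## B Proof for Theorem 2

In this section $\mathbb E_a$ and $\mathbb P_a$ are conditional on $\mathcal F_a$, and constants are as in Theorem 2. The update of $r_j$ implies

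$$
r_j\ge\rho_j,\qquad r_j/2\le r_{j+1}\le2r_j,\qquad r_j\le2^j\rho_0.
$$

In particular all iterates are square integrable. Let $\mathcal S_j$ be the event that epoch $j$ is saturated, and define

$$
\epsilon_t=\eta_t^2L^2+4L\eta_t\|p_t\|,\qquad N_j=r_j^{-2}\sum_{t\in I_j}\epsilon_t .
$$

### B.1 Five lemmas

**Lemma 1.** *Let $a$ be a time and $\tau\ge a$ a bounded stopping time. Let $K$ be a point or a nonempty sublevel set of $e$, determined by $\mathcal F_a$, and let $\pi$ be the projection onto $K$. Then*

$$
\mathbb E_a\Bigl[\operatorname{dist}(z_\tau,K)^2+2\sum_{a\le t<\tau}\eta_t\bigl(e(z_t)-e(\pi z_t)\bigr)\Bigr]\le\operatorname{dist}(z_a,K)^2+\mathbb E_a\sum_{a\le t<\tau}\epsilon_t.
$$

*Proof.* Convexity and the Lipschitz bound give

$$
\langle\mathbb E_tg_t,\,z_t-\pi z_t\rangle\ge e(x_t)-e(\pi z_t)-G\|p_t\|\ge e(z_t)-e(\pi z_t)-2G\|p_t\|.
$$

Expand $\operatorname{dist}(z_{t+1},K)^2\le\|z_t-\eta_tg_t-\pi z_t\|^2$ and use $\mathbb E_t\|g_t\|^2\le L^2$. Then multiply by $\mathbf 1\{t<\tau\}$ and sum over $t\ge a$. ∎

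**Lemma 2 (momentum).** *For all $j$ and $J$,*

$$
\mathbb EN_j^2\le\chi_j^2\le C,\qquad \sum_{j\le J}\mathbb E[r_j^2N_j^2]\le\sum_{j\le J}\mathbb Er_j^2+CB^2.
$$

*Proof.* At an epoch boundary $\eta_t$ falls by a factor of at most 16. For $k=t-1-i$, there are at most $1+i/(2n_0)$ boundaries in $(k,t]$. Since $\beta^{n_0}\le e^{-3}<1/16$, we get $\beta^i\eta_k\le16\beta^{i/2}\eta_t$. By (4) and Minkowski's inequality,

$$
\bigl(\mathbb E[\|p_t\|^2/\eta_t^2]\bigr)^{1/2}\le\frac{16|b|L}{1-\sqrt\beta}\le\frac{32|b|L}{1-\beta}.
$$

Thus $\epsilon_t/\eta_t^2$ has root mean square at most $\Lambda^2/2$. The first claim follows from $N_j=(\lambda_jn_j)^{-2}\sum_{t\in I_j}\epsilon_t/\eta_t^2$.

Young's convolution inequality applied to (4) gives

$$
\sum_{t<T}\mathbb E\|p_t\|^2\le\frac{b^2L^2}{(1-\beta)^2}\sum_{t<T}\mathbb E\eta_t^2.
$$

Consequently

$$
\sum_{t<T}\mathbb E(\epsilon_t/\eta_t)^2\le\frac{\Lambda^4}4\sum_{t<T}\mathbb E\eta_t^2.\tag{8}
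$$

Cauchy–Schwarz gives $r_j^2N_j^2\le2\chi_j\Lambda^{-2}\sum_{t\in I_j}(\epsilon_t/\eta_t)^2$. Also $\sum_{t\in I_j}\eta_t^2=2\chi_jr_j^2/\Lambda^2$. So (8) implies

$$
\sum_{j\le J}\chi_j^{-1}\,\mathbb E[r_j^2N_j^2]\le\sum_{j\le J}\chi_j\,\mathbb Er_j^2.
$$

The finitely many $j$ with $\chi_j>1$ are handled by $r_j\le2^jB$ and the first claim. ∎

The next lemma shows that progress toward $x^*$ pays for every increase of $r_j$.

**Lemma 3 (stability).** *Each of the sums*

$$
\sum_j\mathbb Er_j^2,\qquad \sum_j\mathbb E[r_j^2N_j^2],\qquad \sum_t\mathbb E[\eta_te(z_t)]
$$

*is at most $CB^2$. Moreover, $\mathbb E\sup_t\|z_t-x^*\|\le CB$.*

*Proof.* Fix $J$ and put

$$
S=\sum_{j\le J}\mathbb Er_j^2,\qquad S'=\sum_{j\le J}\mathbb E[r_j^2N_j],\qquad W=\sum_{t<t_{J+1}}\mathbb E[\eta_te(z_t)].
$$

These are finite. Lemma 2 and $2N_j\le1+N_j^2$ give $S'\le S+CB^2$. Lemma 1 with $K=\{x^*\}$ gives $2W\le R^2+S'$.

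Fix $a\in[t_j,m_j)$. Let $\tau$ be the first $t\ge a$ with $\|z_t-z_a\|>5r_j$, capped at $t_{j+1}$. On $\mathcal S_j^c$, two of the points $z_t$ with $m_j\le t\le t_{j+1}$ are more than $10r_j$ apart, so $\|z_\tau-z_a\|>5r_j$. Lemma 1 with $K=\{z_a\}$ and $e\ge0$ give

$$
25\,\mathbb E[r_j^2\mathbf 1_{\mathcal S_j^c}]\le4n_j\,\mathbb E[\eta_ae(z_a)]+\mathbb E[r_j^2N_j].
$$

Average over $a$ and sum over $j$:

$$
25\sum_{j\le J}\mathbb E[r_j^2\mathbf 1_{\mathcal S_j^c}]\le4W+S'\le3S+CB^2.
$$

The algorithm satisfies $r_{j+1}^2\le4r_j^2\mathbf 1_{\mathcal S_j^c}+r_j^2/4+\rho_{j+1}^2$. Hence

$$
S\le\Bigl(\frac{12}{25}+\frac14\Bigr)S+CB^2.
$$

It follows that $S,S',W\le CB^2$, uniformly in $J$. With Lemma 2 this bounds all three sums.

Finally, apply Lemma 1 with $K=\{x^*\}$, stopped when $\|z_t-x^*\|$ first exceeds $u$ and capped at a time tending to infinity. This gives $\mathbb P(\sup_t\|z_t-x^*\|>u)\le CB^2/u^2$. Integrate over $u\ge B$. ∎

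Next we show that saturation is unlikely while all nearby points have large error. Define the $\mathcal F_{m_j}$-measurable variables

$$
F_j=\min\{e(y):\|y-z_{m_j}\|\le10r_j\},\qquad H_j=\|z_{m_j}-x^*\|+r_j\,\mathbb E_{m_j}N_j .
$$

**Lemma 4 (saturation).** *There is a constant $C_1$ such that $F_j\,\mathbb P_{m_j}(\mathcal S_j)\le C_1\lambda_jH_j$ for all $j$. Moreover, $\mathbb E\sup_jH_j\le CB$.*

*Proof.* Write $m=m_j$. Let $\tau$ be the first $t\ge m$ with $\|z_t-z_m\|>10r_j$, capped at $t_{j+1}$. Bounding the last step by the root of the sum of all squared steps gives

$$
\mathbb E_m\|z_\tau-z_m\|\le10r_j+\eta_mL\sqrt{n_j}\le(10+\sqrt{\chi_j})\,r_j.
$$

On $\mathcal S_j$ we have $\sum_{m\le t<\tau}\eta_te(z_t)\ge r_jF_j/\lambda_j$. We always have

$$
\|z_m-x^*\|^2-\|z_\tau-x^*\|^2\le2\|z_m-x^*\|\,\|z_\tau-z_m\|.
$$

Lemma 1 with $K=\{x^*\}$ now yields

$$
\frac{2r_j}{\lambda_j}F_j\,\mathbb P_m(\mathcal S_j)\le2(10+\sqrt{\chi_j})\,r_j\|z_m-x^*\|+r_j^2\,\mathbb E_mN_j,
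$$

which proves the first claim. For the second, Jensen's inequality gives $\mathbb E\sup_jr_j\mathbb E_{m_j}N_j\le(\sum_j\mathbb E[r_j^2N_j^2])^{1/2}$. Apply Lemma 3. ∎

**Lemma 5 (persistence).** *Let $a\in I_j$ and $\ell=e(z_a)$, or let $a=m_j$ and $\ell=F_j$. For $k\ge j$ and $\kappa\in\{1,2\}$,*

$$
\mathbb E\Bigl[r_j^{-\kappa}\sum_{a\le t<t_{k+1}}\eta_t\,(e(z_t)-\ell)_+\Bigr]\le C\,4^{k-j}B^{2-\kappa}.
$$

*Proof.* Take $K=\{e\le\ell\}$ in Lemma 1. Then $\operatorname{dist}(z_a,K)\le10r_j$ and $e(z)-e(\pi z)\ge(e(z)-\ell)_+$ for all $z$. So the $\mathbb E_a$-expectation of the sum is at most

$$
r_j^2\Bigl(100+\sum_{i=j}^k4^{i-j}\,\mathbb E_aN_i\Bigr).
$$

Multiply by the $\mathcal F_a$-measurable factor $r_j^{-\kappa}$. Lemmas 2 and 3 with Cauchy–Schwarz give $\mathbb EN_i\le C$, $\mathbb Er_j\le CB$ and $\mathbb E[r_jN_i]\le CB$. ∎

### B.2 Proof of part (a)

Let $\bar e_j$ be the average of $e(z_t)$ over $I_j$. Since $|e(x_t)-e(z_t)|\le L\|p_t\|\le\epsilon_t/(4\eta_t)$,

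$$
\Delta_J\le\mathbb E\bar e_J+\tfrac18\lambda_J\,\mathbb E[r_JN_J]\le\mathbb E\bar e_J+C\lambda_JB.
$$

It therefore suffices to prove both parts for $\mathbb E\bar e_J$. Lemma 3 gives

$$
\mathbb E[r_J\bar e_J]=\frac{\lambda_J}2\sum_{t\in I_J}\mathbb E[\eta_te(z_t)]\le C\lambda_JB^2.\tag{9}
$$

Let $\sigma$ be the last saturated epoch before $J$, with $\sigma=-1$ if there is none. Fix $0\le j<J$. Since $\{\sigma=j\}\subseteq\mathcal S_j$, Lemma 4 gives

$$
\mathbb E[F_j\mathbf 1\{\sigma=j\}]\le C\lambda_jB\le C2^{J-j}\lambda_JB.
$$

On $\{\sigma=j\}$ we have $r_J\ge2^{J-j-2}r_j$. Hence, pathwise,

$$
(\bar e_J-F_j)\mathbf 1\{\sigma=j\}\le\frac{2\lambda_J}{2^{J-j}r_j}\sum_{t\in I_J}\eta_t(e(z_t)-F_j)_+.
$$

By Lemma 5 with $\kappa=1$, the right side has expectation at most $C2^{J-j}\lambda_JB$.

Now let $0\le m\le J$. On $\{\sigma<J-m\}$ we have $r_J\ge2^m\rho_J$, and we use (9). Adding the contributions of $j=J-m,\dots,J-1$ gives

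$$
\mathbb E\bar e_J\le C\lambda_JB\Bigl(2^m+\frac B{2^m\rho_J}\Bigr).
$$

If $2^J\ge\sqrt{B/\rho_J}$, take the least $m\ge0$ with $2^m\ge\sqrt{B/\rho_J}$.

Otherwise, note that $n_0\le4/(1-\beta)$ implies $L^2\le2\chi_0\lambda_0^2$. Lemma 3 then gives $\mathbb E\bar e_J\le CLB\le C2^J\lambda_JB$, which is again the required bound. ∎

### B.3 Proof of part (b)

Fix $i\le J$. Put $\ell_i=0$, and $\ell_j=8C_1\lambda_i\max_{i\le k<j}H_k$ for $j>i$. For $j\ge i$ define

$$
X_j=\frac1{n_j}\sum_{t_j\le t<m_j}(e(z_t)-\ell_j)_+,\qquad \Gamma_j=\{F_j>8C_1\lambda_iH_j\}.
$$

Both are $\mathcal F_{m_j}$-measurable. We show that $X_j/r_j$ contracts in expectation.

On $\Gamma_j$, Lemma 4 gives $\mathbb P_{m_j}(\mathcal S_j)\le\frac18$. Therefore

$$
\mathbb E_{m_j}[r_j/r_{j+1}]\le\tfrac78\cdot\tfrac12+\tfrac18\cdot2<\tfrac34\qquad\text{on }\Gamma_j.\tag{10}
$$

Write $Y(\ell)=n_{j+1}^{-1}\sum_{t\in I_{j+1}}(e(z_t)-\ell)_+$. We claim that

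$$
X_{j+1}\le\mathbf 1_{\Gamma_j}X_j+\frac1{n_j}\sum_{t_j\le a<m_j}Y(e(z_a))+Y(F_j).\tag{11}
$$

Outside $\Gamma_j$ we have $F_j\le\ell_{j+1}$, so $X_{j+1}\le Y(F_j)$. On $\Gamma_j$, average the inequality

$$
(e(z_t)-\ell_{j+1})_+\le(e(z_a)-\ell_j)_++(e(z_t)-e(z_a))_+
$$

over $a\in[t_j,m_j)$ and $t\in[t_{j+1},m_{j+1})$. This proves (11).

For each level $\ell$ appearing in (11),

$$
\frac{Y(\ell)}{r_{j+1}}\le\frac{4\lambda_i}{r_j^2}\sum_{t\in I_{j+1}}\eta_t(e(z_t)-\ell)_+.
$$

By Lemma 5 with $\kappa=2$, this has expectation at most $C\lambda_i$. Dividing (11) by $r_{j+1}$ and using (10), we get

$$
\mathbb E[X_{j+1}/r_{j+1}]\le\tfrac34\,\mathbb E[X_j/r_j]+C\lambda_i.
$$

The bound proved in Section B.2 gives $\mathbb E[X_i/r_i]\le2\,\mathbb E\bar e_i/\rho_i\le C\lambda_i(B/\rho_i)^{3/2}$. Hence

$$
\mathbb E[X_J/r_J]\le C\lambda_i\bigl(1+(3/4)^{J-i}(B/\rho_i)^{3/2}\bigr).
$$

Also $\mathbb E[r_JX_J]\le C\lambda_iB^2$ by (9). Since $\sqrt{3/4}<7/8$ and $B\ge\rho_i$, Cauchy–Schwarz gives

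$$
\mathbb EX_J\le\sqrt{\mathbb E[X_J/r_J]\;\mathbb E[r_JX_J]}\le C\lambda_iB\bigl(1+(7/8)^{J-i}B/\rho_i\bigr).
$$

The average of $e(z_t)$ over the first half of epoch $J$ is at most $\ell_J+X_J$, and $\mathbb E\ell_J\le C\lambda_iB$ by Lemma 4. For any $a$ in the first half, the average over the second half is at most

$$
e(z_a)+\frac{\lambda_J}{r_J}\sum_{m_J\le t<t_{J+1}}\eta_t(e(z_t)-e(z_a))_+.
$$

By Lemma 5, the last term has expectation at most $C\lambda_JB$. Averaging over $a$ completes the proof. ∎

## C Proofs for Theorem 3 and the corollaries

**Theorem 3.** Both settings satisfy (3) and have $\chi_j\le1$. In the drop setting, $B<\infty$ by Cauchy condensation.

Let epoch $J$ meet $[\lfloor T/2\rfloor,T)$. Then $t_J<T$ and $t_{J+1}\ge T/2$. If $J\ge1$, then $t_{J+1}\le t_J+16n_{J-1}\le9T$ and $\phi_J\le4\phi_{J-1}\le2n_{J-1}\le T$. The bounds $t_{J+1}\le 9T$ and $\phi_J\le T$ also hold for $J=0$, because $T\ge n_0$. Since $e\ge0$, we conclude that $\overline{\mathcal E}_T\le18\max_J\Delta_J$, with the maximum over these epochs.

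(i) Here $t_{J+1}\le\frac83n_0\phi_J$, so $\lambda_J\le C\Lambda/\sqrt T$. Also $\rho_J\ge\rho/h(T)^2$. Apply Theorem 2(a).

(ii) Let $i=\max\{0,\,J-\lceil8\log(J+1)\rceil\}$. Since $(7/8)^8<1/e$, we have $(7/8)^{J-i}/\rho_i\le1/\rho$. Moreover,

$$
\frac{\lambda_i}{\lambda_J}\le\exp\Bigl(\frac{J-i}{2\log(i+3)}\Bigr)\le C,
$$

because $i\ge J/2$ for all large $J$. Theorem 2(b) gives $\Delta_J\le C\lambda_JB^2/\rho$, and $B^2\le R^2+2\rho^2$.

It remains to bound $\lambda_J$. Summing the identities $\phi_k=(\phi_{k+1}-\phi_k)\log(k+3)$ gives $t_{J+1}\le8n_0\phi_J\log(J+3)$. Thus

$$
\lambda_J^2\le16\Lambda^2\log(J+3)/T.
$$

Finally, $J/(2\log(J+3))\le\log\phi_J\le\log T$ implies $\log(J+3)\le C\log\log T$. ∎

**Corollary 1.** The new inputs satisfy (3), and $\chi_j\le\Lambda^2/\omega_j\to0$, so Theorem 2 applies. In the preceding proof, the bounds on $t_{J+1}$ in terms of $\phi_J$ gain a factor $\omega_J\le\omega_T$. The bounds on $\lambda_J$ therefore hold with $\sqrt{\omega_T}$ in place of $\Lambda$. In the drop setting $\lambda_jn_j$ at least doubles with each epoch, so $\alpha_t$ never increases. ∎

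**Corollary 2.** The samples are i.i.d. and independent of $U$, so $\tilde x_T$ has the law of $x_{\lfloor UT\rfloor}$ with $U$ independent of the run. The index lies in $[\lfloor T/2\rfloor,T)$ and takes each value with probability at most $2/T$. This gives the inequality.

For $\beta=0$, a skipped update is a step with learning rate zero, so the slowed method is itself a rule. Theorem 3(ii) gives the upper bound. The lower bound follows from Theorem 1, since a last-iterate bound at every time implies a bound of the same order on $\mathcal E_T$. ∎

## D Proof for Theorem 4

Constants in this section may depend on $\beta$, $s$, $h$, the problem parameters and the rule.

### D.1 Sufficiency

Theorem 3 covers (ii) and (iii). For (i), take $\eta_t=1/(\sqrt{t+1}\,h(t+1))$, which is nonincreasing and square summable. The proofs of Lemma 1 and (8) apply to this schedule. By (8) and Cauchy–Schwarz, $\sum_t\mathbb E\epsilon_t\le C$. Lemma 1 and $\eta_te(x_t)\le\eta_te(z_t)+\epsilon_t/4$ then give $\sum_t\eta_t\,\mathbb Ee(x_t)\le C$. Hence $\mathcal E_T\le C/(T\eta_{T-1})=Ch(T)/\sqrt T$.

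### D.2 A family of hard problems

Rescaling space and gradients multiplies all learning rates by a constant, so we may assume $G=\delta=R=3$. Extra coordinates can be left unused. Necessity in (iii) is then Theorem 1.

For (i) and (ii), write $x=(u,u')\in\mathbb R^3\times\mathbb R$ and start at $(u_0,1)$, where $\|u_0\|=1$. For an integer $n\ge1$ and a real $v\ge1$, let

$$
f_{n,v}(x)=\frac{\|u\|}{\sqrt{nv}}+\frac{|u'|}{\sqrt n},\qquad g_t=(\zeta_t,0)+2n\,\iota_t\,\nabla f_{n,v}(x_t).
$$

Here $\nabla$ is the subgradient of least norm. The variables $\zeta_t\sim N(0,I_3)$ and $\iota_t\sim\mathrm{Bernoulli}(1/(2n))$ are all independent. The gradient is unbiased and has variance at most $3+4<\delta^2$.

The *null run* feeds the rule the gradients $(\zeta_t,0)$, and so does not depend on $n$ or $v$. Denote its steps by $\eta_t^0$, and put $V_n=1+\sum_{t<n}(\eta_t^0)^2$.

**Lemma 6.** *For $t\ge n$, let $M=u_0-\sum_{k<n}w_{t-1-k}\,\eta_k^0\zeta_k$. Every event $A\subseteq\{V_n\ge v\}$ satisfies*

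$$
\mathbb E[\|M\|\mathbf 1_A]\ge c\,\mathbb P(A)^2\sqrt v.
$$

*Proof.* Let $\psi(y,a)=\mathbb E\|y+\sqrt a\,\zeta\|^{-1}$, with $\zeta\sim N(0,I_3)$. By (5), $\psi$ is nonincreasing in $a$ and is at most $\min\{\|y\|^{-1},a^{-1/2}\}$. Also $\mathbb E\psi(y-\gamma\zeta,a)=\psi(y,a+\gamma^2)$.

For $l\le n$, put

$$
\gamma_k=w_{t-1-k}\eta_k^0,\qquad M_l=u_0-\sum_{k<l}\gamma_k\zeta_k,\qquad a_l=\Bigl((1-\beta)^2(v-1)-\sum_{k<l}\gamma_k^2\Bigr)_+.
$$

The number $a_{l+1}$ is known before $\zeta_l$ is drawn, and $a_{l+1}+\gamma_l^2\ge a_l$. So $\psi(M_l,a_l)$ is a supermartingale. On $A$ we have $a_n=0$. Therefore

$$
\mathbb E[\mathbf 1_A/\|M\|]\le\psi(u_0,a_0)\le C/\sqrt v.
$$

Conclude with $\mathbb P(A)^2\le\mathbb E[\mathbf 1_A/\|M\|]\;\mathbb E[\mathbf 1_A\|M\|]$. ∎

Let $\mathcal N=\{\iota_0=\dots=\iota_{n-1}=0\}$. This event has probability at least $\frac12$ and is independent of the null run. It belongs to $\mathcal F_n$, since the first nonzero $\iota_t$ shows in the last coordinate of $g_t$. On $\mathcal N$ we have $\eta_t=\eta_t^0$ and $u_t'=1$ for all $t\le n$. Hence

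$$
\mathbb Ee(x_t)\ge\frac1{2\sqrt n}\qquad(t\le n).\tag{12}
$$

**Lemma 7.** *Let $A\subseteq\{V_n\ge v\}$ be determined by the seed and $\zeta_0,\dots,\zeta_{n-1}$. Suppose that $\sum_{n\le k<T}\eta_k\le\Sigma$ on $A\cap\mathcal N$, for a number $\Sigma\ge0$. Then on $f_{n,v}$,*

$$
\sqrt n\,\mathcal E_T\ge c\,\mathbb P(A)^2-\frac{C\Sigma}{v\sqrt n}.
$$

*Proof.* Times $t\le n$ are covered by (12). Let $n<t<T$. The $u$-part of each mean gradient has norm at most $(nv)^{-1/2}$. By (4) and Jensen's inequality, on $A\cap\mathcal N$,

$$
\mathbb E[\|u_t\|\mid\mathcal F_n]\ge\|M\|-\frac{(1+|b|)\Sigma}{\sqrt{nv}}.
$$

Integrate over $A\cap\mathcal N$, using the independence of $\mathcal N$ and Lemma 6. Finally use $e(x_t)\ge\|u_t\|/\sqrt{nv}$. ∎

If the rule attains $h$, Lemma 7 gives

$$
\mathbb P(A)^2\le C\Bigl(h(T)\sqrt{n/T}+\frac\Sigma{v\sqrt n}\Bigr).\tag{13}
$$

We will also use two consequences of $h(T^2)=O(h(T))$. First, $h$ grows at most polylogarithmically. Second, $h(qn)\le h(\max\{q,n\}^2)\le C(h(q)+h(n))$.

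### D.3 Necessity for drop-only rules

Suppose that a drop-only rule attains $h$. For $\mu\ge1$, apply (13) with

$$
q=\lceil\mu h(n)^2\rceil,\qquad T=qn,\qquad A=\Bigl\{V_n\ge v,\ \ \eta_n^0\le\frac v{\mu^2h(n)^2\sqrt n}\Bigr\}.
$$

The steps never increase, so we may take $\Sigma=qv\sqrt n/(\mu^2h(n)^2)$. Then $\Sigma/(v\sqrt n)\le2/\mu$. Also

$$
\frac{h(qn)}{\sqrt q}\le C\,\frac{h(n)+q^{1/4}}{\sqrt q}\le C\mu^{-1/4}.
$$

Thus $\mathbb P(A)\le C\mu^{-1/8}$, uniformly in $n$ and $v$.

Take $v=2^i$ and $\mu=\mu_02^{i/8}$ for $i=0,1,\dots$. All the resulting events concern the same null run. For a large constant $\mu_0$, their union has probability at most $\frac12$. Outside the union, the choice $i=\lfloor\log_2V_n\rfloor$ shows that $\eta_n^0\ge cV_n^{3/4}/(h(n)^2\sqrt n)$. Consequently

$$
\mathbb E\,\frac{(\eta_n^0)^2}{V_n^{3/2}}\ge\frac c{n\,h(n)^4}\qquad(n\ge1).
$$

On the other hand, $(\eta_n^0)^2\le(\eta_{n-1}^0)^2=V_n-V_{n-1}$. So, pathwise,

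$$
\sum_{n\ge1}\frac{(\eta_n^0)^2}{V_n^{3/2}}\le\int_1^\infty v^{-3/2}\,dv=2.
$$

It follows that $\sum_n1/(nh(n)^4)<\infty$.

### D.4 Necessity for schedules

Suppose that a schedule attains $h$. Now $V_n$ and $S_T=\sum_{k<T}\eta_k$ are deterministic. Set $n(T)=\lfloor c_0T/h(T)^2\rfloor$ for a small constant $c_0>0$. Throughout, $T$ is large enough that $n(T)\ge\sqrt T$.

Apply (13) with $n=n(T)$, $v=V_n$, $\Sigma=S_T$ and $A$ the whole space. For small $c_0$ this gives

$$
S_T\ge c\,V_{n(T)}\sqrt T/h(T).\tag{14}
$$

We also need an upper bound on $V_T$. Keep $n=n(T)$ and take $v=C'T/n$, with $C'$ large. Let $n<t<T$. Use (4), the triangle inequality, and Lemma 6 with $(t,V_t)$ in place of $(n,v)$. Since $S_t\le\sqrt{TV_t}$, we obtain

$$
\mathbb E\|u_t\|\ge c\sqrt{V_t}-\frac{(1+|b|)S_t}{\sqrt{C'T}}\ge\frac c2\sqrt{V_n}.
$$

So the error at these times is at least $c'\sqrt{V_n/T}$. By (12), no time $t\le n$ meets the attained bound when $c_0$ is small. Hence $V_{n(T)}\le Ch(T)^2$. Applying this to $T^2$ and using $n(T^2)\ge T$ gives

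$$
V_T\le Ch(T)^2.\tag{15}
$$

Partition the positive integers into the nonempty intervals $D_i=\{T:2^i\le V_T<2^{i+1}\}$, and let $T_i=\min D_i$. We bound the sum of $1/(Th(T)^2)$ over large $T\in D_i$ in two parts.

If $n(T)\ge T_i$, then (14) gives $1/(Th(T)^2)\le C4^{-i}(S_T/T)^2$. Hardy's inequality states that

$$
\sum_{T\le N}(S_T/T)^2\le4\sum_{k<N}\eta_k^2\qquad\text{for every }N.
$$

These terms therefore sum to at most $C4^{-i}2^{i+3}\le C2^{-i}$.

If $n(T)<T_i$, then $h(T)^2\ge c_0T/T_i$, while (15) gives $h(T)^2\ge c2^i$. Taking the geometric mean, $h(T)^2\ge c2^{i/2}\sqrt{T/T_i}$. These terms sum to at most

$$
C2^{-i/2}\sqrt{T_i}\sum_{T\ge T_i}T^{-3/2}\le C2^{-i/2}.
$$

Summing over $i$ proves $\sum_T1/(Th(T)^2)<\infty$.

Finally, let $\alpha_t\asymp(t+1)^{-1/2}$, so that $S_T\asymp\sqrt T$ and $V_n\asymp\log n$. Apply Lemma 7 with $A$ the whole space, $n=\lceil C'T/\log^2T\rceil$, $v=V_n$ and $\Sigma=S_T$. For large $C'$ and $T$, the subtracted term is at most $c/2$. Hence $\mathcal E_T\ge c/(2\sqrt n)=\Omega(\log T/\sqrt T)$. ∎
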